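# Sparse Sensing Without a Nyquist Rate: Necessary and Sufficient Number of Samples and Robust Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $N$ complex tones is determined by $2N$ samples taken at the Nyquist rate. We ask how many samples are needed when the rate may be arbitrarily low or, equivalently, when the frequencies are unbounded. The answer is exactly $3N$: almost every set of $3N$ instants determines every $N$-tone signal, and no set of $3N-1$ instants does. In dimension $d$, the threshold for arrays in general position is $(d+2)N$.

For direction of arrival (DoA) estimation of $N$ sources whose signal matrix has rank $\eta$, the smallest linear array that stays unambiguous under arbitrary dilation has $\lfloor 3(2N-\eta+1)/2\rfloor$ sensors. We also prove that reconstruction is robust at the threshold itself, with an error tolerance that is inverse polynomial in the dynamic range.

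## I. Introduction

In 1795, Prony showed that a sum of $N$ exponentials can be recovered from $2N$ equispaced samples. His method relies on a band limit, since frequencies that differ by the sampling rate produce the same data. Irregular sampling has long been known to suppress such aliasing [2]. It is less clear how many irregular samples remove it for all signals at once.

Xiao, Zhang and Xiao [1] placed this issue at the center of *sparse sensing*. They asked how sparse a temporal or spatial sampler can be while still representing the signal uniquely, and they observed that sufficiently many sensors permit arbitrarily large spacing. We determine how many are sufficient and how many are necessary. Two lines of earlier work are closest to this question.

**Array Ambiguity:** Wax and Ziskind [3] reduced DoA identifiability to the linear independence of steering vectors; see [4] for the converse. In a half-wavelength uniform array of $L$ sensors, any $L$ steering vectors are independent. For sparse arrays, the literature provides constructions of ambiguities [5], necessary conditions and special cases [6], and enumeration methods for a given array [7]. Determining the number of independent steering vectors in general is described as open in [8]. The least common multiple condition in [1, Theorem 2] settles the case of two steering vectors.

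**Generic Sampling:** For an analytic model with $n$ real parameters, $2n+1$ generic measurements are enough [9], [10]. For $N$ tones in dimension $d$, this gives $2(d+2)N+1$ samples. On the integer lattice, $O(N\log^{d-1}N)$ samples are known to suffice [11]. On the line, the best bounds we know of therefore leave the answer between $2N$ and $6N+1$.

We address two questions.

1. What is the least number of samples, or sensors, for which no sampling rate condition is needed?
2. Does that number still suffice in the presence of noise?

In short: **arbitrary sparsity costs exactly one half more samples than Nyquist sampling, and noise costs no further samples.**

Neither direction follows from counting parameters. An underdetermined real system may have no solution, as Prony's theorem shows. Conversely, a complex sample need not impose two independent real conditions, as real-valued signals show. Both proofs use Ax's theorem on exponentials [12].

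**Organization and Contributions:** Section II states the threshold (Theorem 1) and applies it to frequency and DoA estimation. Section III proves necessity. Section IV gives sufficiency (Theorem 2) and robustness (Theorem 3). Section V treats real waveforms, and Section VI concludes. The longer proofs are in the appendices.

## II. Necessary and Sufficient Conditions

A *$k$-tone signal* on $\mathbb R^d$ is a function
$$x(t)=\sum_{i=1}^k A_i e^{\mathrm j u_i\cdot t},$$
with distinct frequencies $u_i\in\mathbb R^d$ and amplitudes $A_i\in\mathbb C$, some of which may be zero. An *array* is a tuple $P=(p_1,\dots,p_L)$ of points in $\mathbb R^d$. Throughout, $k\ge2$ and $\kappa=\lfloor k/2\rfloor$, and "almost every" refers to Lebesgue measure.

**Definition 1.** The array $P$ is *$k$-regular* if no nonzero $k$-tone signal vanishes on it. It is in *general position* if, for each $m\le d$, any $m$ integer combinations of the vectors $p_l-p_1$ that are independent over $\mathbb Q$ are also independent over $\mathbb R$.

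For $d=1$, every array is in general position. For $d\ge2$, almost every array is.

**Theorem 1.**

*(a) If $L<k+d\kappa$, then no array in general position is $k$-regular. In fact, some nonzero sum of at most $\kappa$ real sinusoids, with a constant term allowed when $k$ is odd, vanishes on it.*

*(b) If $L\ge k+d\kappa$, then almost every array is $k$-regular.*

The exceptional set in (b) is a set of arrays. Once an array outside it is fixed, there are no exceptional signals.

### A. Frequency Estimation

Differences of two $N$-tone signals are exactly the $2N$-tone signals. Taking $k=2N$ gives the following.

**Corollary 1.** *Almost every set of $3N$ instants determines every $N$-tone signal on $\mathbb R$, and no smaller set does. For arrays in general position in $\mathbb R^d$, the same holds with $(d+2)N$ in place of $3N$.*

Dilating the instants by a factor $\tau$ has the same effect as dilating the frequency band by $\tau$. A generic pattern of $3N$ instants can therefore be slowed down without limit. Every shorter pattern fails, on any fixed band, once it is slowed down enough.

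### B. DoA Estimation

Consider a linear array with sensors at $\tau p_1,\dots,\tau p_L$ and wavelength $\lambda$. A set $\Theta\subset[-\pi/2,\pi/2)$ of $N$ directions produces the data $\mathbf A(\Theta)\mathbf S$. The columns of $\mathbf A(\Theta)$ are the steering vectors $(e^{-2\pi\mathrm j\tau p_l\sin\theta/\lambda})_l$. The unknown source matrix $\mathbf S$ has rank $\eta$ and no zero row.

We call the array *$(N,\eta)$-identifying* if, for all such $\Theta$ and $\mathbf S$, the equality $\mathbf A(\Theta)\mathbf S=\mathbf A(\Theta')\mathbf S'$ with $|\Theta'|=N$ forces $\Theta'=\Theta$.

**Corollary 2.** *Let $1\le\eta\le N$ and $L^*=\lfloor 3(2N-\eta+1)/2\rfloor$. If $L\ge L^*$, almost every $P$ is $(N,\eta)$-identifying for all $\tau>0$. If $L<L^*$, every $P$ fails to be $(N,\eta)$-identifying for all sufficiently large $\tau$.*

*Proof.* Put $k=2N-\eta+1$. By Theorem 1, it suffices to show that the array is identifying exactly when any $k$ steering vectors are independent. This is the criterion of [3], [4], whose proof we recall.

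Suppose that any $k$ steering vectors are independent, and that two sets $\Theta\ne\Theta'$ with $s$ common directions give the same data. The $N-s$ unshared rows of $\mathbf S$ show that $\ker\mathbf A(\Theta\cup\Theta')$ has dimension at least $\max(1,\eta-s)$. Independence bounds this dimension by $\max(0,2N-s-k)=\max(0,\eta-s-1)$, a contradiction.

Conversely, take a linear relation among steering vectors with exactly $m$ nonzero coefficients, where $2\le m\le k$. Put $a=\min(N-\eta+1,\lfloor m/2\rfloor)$. Assign $a$ of its directions to $\Theta$ only and $a$ to $\Theta'$ only. Extend the remaining $m-2a\le N-a$ directions to a common part of size $N-a$.

The restriction of the relation to $\Theta$, together with all vectors supported on the common part, spans a space of dimension $N-a+1\ge\eta$. No coordinate vanishes on this space, and $\mathbf A(\Theta)$ maps it into the range of $\mathbf A(\Theta')$. Choose $\mathbf S$ whose columns span a generic $\eta$-dimensional subspace of it. ∎

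For full-rank sources, the threshold is $\lfloor3(N+1)/2\rfloor$, compared with $N+1$ for the half-wavelength uniform array.

**Remark 1.** When $\mathbf S$ is unknown and $N\ge2$, the condition of [1, Theorem 2] is not sufficient for identification. The array $\{0,\lambda/2,3\lambda/2\}$ satisfies it, but any two of the directions $\sin\theta\in\{0,\pm2/3\}$ span the same signal subspace.

### C. Tools

We write $\operatorname{td}$ for transcendence degree, taken over $\mathbb C$ unless another field is indicated.

**Lemma 1 (Ax [12, Theorem 3]).** *Let $y_1,\dots,y_n$ be real-analytic functions on a ball, no nontrivial rational combination of which is constant. If their Jacobian has generic rank $\mu$, then*
$$\operatorname{td}\mathbb C(y_1,\dots,y_n,e^{\mathrm jy_1},\dots,e^{\mathrm jy_n})\ge n+\mu .$$

We also use the following standard facts [13], [14].

- **(T1)** A semialgebraic set is a finite union of connected semialgebraic analytic manifolds, and it has the same dimension as its Zariski closure. Semialgebraic maps do not increase dimension and obey the fiber dimension formula. If $W\ne\emptyset$, then $\dim(\overline W\setminus W)<\dim W$.
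- **(T2)** Call a set *definable* if it is described by a first-order formula involving polynomials and analytic functions restricted to compact boxes. A definable set of positive measure has nonempty interior. A definable family of nonempty sets over an open set has a selection that is analytic on some ball.
- **(T3)** A positive definable function of $h>0$ exceeds some fixed power $h^\gamma$ for all small $h$. In a definable family of subsets of the unit cube, the $\rho$-neighborhood of the boundary of each member has volume at most $C\rho$ for $\rho\le1$. The constant $C$ depends only on the family.

## III. Analysis of Arrays Below the Threshold

We prove Theorem 1(a) by relaxing the problem. The remainders $p_l\cdot u \bmod 2\pi$ are dense in a torus, and we first allow each "frequency" to be any point of this torus. Topology then forces an ambiguity. The main work is to show that some ambiguity comes from actual frequencies, since density alone gives only approximate ones.

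The first lemma follows the Stiefel–Whitney method that Cohen and Handel [15] used for regular embeddings. For $n_1,\dots,n_L\in\mathbb R^r$ and $\xi=(\xi_1,\dots,\xi_\kappa)\in(\mathbb R^r)^\kappa$, let $M(\xi)$ be the real $L\times k$ matrix with columns
$$(\cos n_l\cdot\xi_i)_l,\qquad(\sin n_l\cdot\xi_i)_l,\qquad 1\le i\le\kappa,$$
together with the all-ones column if $k$ is odd.

**Lemma 2.** *Let $C_1,\dots,C_\kappa$ be real $r\times(m+1)$ matrices. If $L<k+m\kappa$, there are unit vectors $s_i\in S^m$ such that $M(C_1s_1,\dots,C_\kappa s_\kappa)$ has rank less than $k$.*

*Proof.* Replacing $s_i$ by $-s_i$ negates the $i$-th sine column and fixes the other columns. Suppose the rank is always $k$. Then the column spaces form a subbundle of the trivial rank-$L$ bundle over $(\mathbb{RP}^m)^\kappa$. This subbundle is the sum of a trivial bundle and the $\kappa$ tautological line bundles.

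Its orthogonal complement therefore has total Stiefel–Whitney class
$$\prod_i(1+a_i)^{-1}=\prod_i(1+a_i+\dots+a_i^m)$$
in $\mathbb F_2[a_1,\dots,a_\kappa]/(a_1^{m+1},\dots,a_\kappa^{m+1})$. This class is nonzero in degree $m\kappa$, so $L-k\ge m\kappa$, a contradiction. ∎

The second lemma says that a semialgebraic set can avoid a dense linear subgroup of a torus only because of a dimension deficit in some quotient. Similar uses of Ax's theorem, for complex varieties, appear in [16], [17]. The proof is in Appendix A. We regard $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ as a real algebraic subset of $\mathbb C^n$.

**Lemma 3.** *Let $\mathcal L\subset\mathbb R^n$ be a linear subspace whose image in $\mathbb T^n$ is dense. Let $Y\subset\mathbb T^n$ be a connected semialgebraic analytic manifold that avoids this image. Then some integer matrix $B$ of full row rank $m$ satisfies*
$$\dim B(Y)+\dim B\mathcal L<m. \tag{1}$$

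*Proof of Theorem 1(a).* Translate the array so that $p_1=0$. Let the rows of $G\in\mathbb R^{r\times d}$ be a $\mathbb Z$-basis of the group generated by the $p_l$, and write $p_l=G^Tn_l$ with $n_l\in\mathbb Z^r$.

If $r\le d$, general position makes the rows of $G$ independent. Then $Gu\in2\pi\mathbb Z^r$ for some $u\ne0$, and $\sin(u\cdot t)$ vanishes on $P$. We may therefore assume $r\ge d+1$.

By Kronecker's theorem, $\mathcal L=(G\mathbb R^d)^\kappa$ has dense image in $(\mathbb T^r)^\kappa$. Consider the semialgebraic set
$$Z=\{\xi\in(\mathbb T^r)^\kappa:\ \xi_i\ne0,\ \ \xi_i\ne\pm\xi_{i'}\ (i\ne i'),\ \ \operatorname{rank}M(\xi)<k\}.$$
Suppose that $(Gu_1,\dots,Gu_\kappa)\in Z$. Then the frequencies $0,\pm u_1,\dots,\pm u_\kappa$ are distinct, and a kernel vector of $M$ gives the required signal. So assume that $Z$ avoids $\mathcal L$. We will construct a product of spheres that misses $Z$, contradicting Lemma 2.

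*Step 1: triangular quotients.* Split $Z$ into finitely many manifolds $Y$ by (T1), and choose a matrix $B$ satisfying (1) for each. Multiplying $B$ on the left by a nonsingular integer matrix preserves (1), so we may take $B$ in row echelon form.

Group the rows of $B$ by the block $\xi_i$ that contains their leading entry. The $i$-th group has $m_i\ge0$ rows and computes
$$y_i(\xi)=B_i\xi_i+\sum_{i'>i}B_{ii'}\xi_{i'},$$
where $B_i$ has full row rank. General position gives $\operatorname{rank}B_iG=\min(m_i,d)$. Hence $\dim B\mathcal L\ge\sum_i\min(m_i,d)$.

Let $I=\{i:m_i>d\}$, and let $W$ be the image of $Y$ under $\xi\mapsto(\sin y_i(\xi))_{i\in I}$, with the sine taken entrywise. Then $W$ is semialgebraic, and (1) gives
$$\dim W<\sum_{i\in I}(m_i-d). \tag{2}$$
In particular, $I$ is nonempty.

*Step 2: a weighted tangent cone.* Let $W_0$ be the fiber at $\epsilon=0$ of the closure of
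$$\{(\epsilon,(\epsilon^{-i}w_i)_{i\in I}):\ \epsilon>0,\ w\in W\}.$$
The displayed set has dimension $\dim W+1$. By (T1), $\dim W_0\le\dim W$.

*Step 3: generic spheres.* Consider the tuples of matrices $C_i\in\mathbb R^{r\times(d+1)}$ and points $s_i\in S^d$, for $i\in I$, that satisfy
$$(B_iC_is_i)_{i\in I}\in W_0. \tag{3}$$
For fixed $s$, the left side is a surjective linear function of the matrices. By (2), the matrices satisfying (3) have codimension greater than $d|I|$. Since $s$ ranges over a set of dimension $d|I|$, generic matrices satisfy (3) for no $s$ at all.

There are only finitely many $Y$, and $r\ge d+1$. We can therefore fix injective matrices $C_1,\dots,C_\kappa$ for which (3) fails for every $Y$ and every $s$.

*Step 4: contradiction.* Put $\xi_i=\epsilon^iC_is_i$. For small $\epsilon$, these points are nonzero and distinct up to sign in $\mathbb T^r$, whatever the $s_i$ are. Lemma 2 with $m=d$ therefore gives a choice $s(\epsilon)$ for which $\xi\in Z$.

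Along some sequence $\epsilon\to0$, the points $\xi$ stay in a single $Y$ and $s(\epsilon)$ converges to some $s$. The triangular form gives $\epsilon^{-i}\sin y_i(\xi)\to B_iC_is_i$. Thus (3) holds, contradicting Step 3. ∎

**Remark 2.** Lemma 2 can also be applied directly, with $n_l=p_l$, $m=d-1$ and $C_i$ equal to $\epsilon^i$ times the identity. It shows that every array with $L<k+(d-1)\kappa$ fails, even on an arbitrarily small band and without general position. In particular, single-snapshot identification of $N$ sources by a planar array needs at least $3N$ sensors at any wavelength.

## IV. Exact and Robust Reconstruction of Complex Waveforms

### A. Selection of Sampling Positions

Theorem 1(b) is the case $\zeta_{li}=1$ of the next statement. The extra constants are needed for the robustness proof.

**Theorem 2.** *Let $L\ge k+d\kappa$, and fix nonzero complex numbers $\zeta_{li}$. For almost every $P$, the $L\times k$ matrix $[\zeta_{li}e^{\mathrm jp_l\cdot u_i}]$ has rank $k$ for all distinct $u_1,\dots,u_k\in\mathbb R^d$.*

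The proof is in Appendix B, and its outline is as follows. A failure on a set of positive measure yields a signal that depends analytically on $P$ and vanishes on $P$. Lemma 1 bounds the total number of conditions that such a signal can satisfy, in the manner of the inequality for generic powers in [18]. A sensor normally accounts for two conditions, with two exceptions.

1. The signal and its conjugate share a polynomial factor. A Newton polytope argument shows that the frequencies then have rational rank at most $\kappa$.
2. The phases at the sensor are rationally related to those at earlier sensors. We show that these relations use up enough frequency parameters to compensate.

In both exceptional cases, one condition per sensor already gives $L\le k-1+d\kappa$.

### B. Error Tolerance and Dynamic Range

The robust remaindering problem of [1] asks how the tolerable error depends on the dynamic range $D$. We pose the same question for noisy samples. Let $\mathcal X_D$ be the class of $N$-tone signals with
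$$\|u_i\|_\infty\le D,\qquad\|u_i-u_{i'}\|_\infty\ge1/D\ \ (i\ne i'),\qquad1/D\le|A_i|\le D.$$

**Theorem 3.** *Let $L\ge(d+2)N$. There is a constant $\gamma=\gamma(d,N)$ such that the following holds for almost every $P$ and all $D$ large enough in terms of $P$. If $x,x'\in\mathcal X_D$ satisfy*
$$\max_l|x(p_l)-x'(p_l)|\le D^{-\gamma},$$
*then, after relabeling, $\|u_i-u_i'\|_\infty<1/D$ and $|A_i-A_i'|<1/D$ for every $i$.*

The proof is in Appendix C. Suppose that each sample has error at most $\delta=D^{-\gamma}/2$. Then any member of $\mathcal X_D$ that fits the data within $\delta$ estimates all parameters within $1/D$. Thus one array of minimal size serves all large dynamic ranges, with $O_{d,N}(\log D)$ bits per sample.

A polynomial loss cannot be avoided. By the pigeonhole principle, two of the unit tones with integer frequencies bounded by $D$ have samples within $O(D^{-1/L})$ of each other.

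## V. Generalization to Real Waveforms

**Corollary 3.** *Almost every set of $6N$ instants determines every waveform $\sum_{i=1}^NA_i\cos(u_it+\phi_i)$ with real parameters, and no smaller set does. For arrays in general position in $\mathbb R^d$, the threshold is $2(d+2)N$.*

*Proof.* A difference of two such waveforms has at most $4N$ tones, so Theorem 1(b) gives sufficiency. Below the threshold, Theorem 1(a) with $k=4N$ gives a nonzero sum of at most $2N$ real sinusoids that vanishes on the array. Splitting it into two groups gives distinct waveforms with equal samples. ∎

## VI. Conclusion

Removing the Nyquist condition raises the number of samples for $N$ tones from $2N$ to exactly $3N$. Equivalently, the best linear geometries keep two thirds of their $L$ steering dimensions free of ambiguity under arbitrary dilation. Almost every geometry attains this limit, and does so robustly.

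Several questions remain open. The dilation at which a short array fails depends on its geometry, and we have not bounded it in terms of the minimum spacing alone. For $d\ge2$, we do not know whether general position can be dropped from Theorem 1(a). Finally, our proof gives neither an explicit value of $\gamma$ nor an efficient decoder.

## Appendix A: Proof of Lemma 3

If $T_yY+\mathcal L=\mathbb R^n$ at some point $y$, then $Y+\mathcal L$ has interior in $\mathbb T^n$. It then meets the dense image of $\mathcal L$, and so $Y$ does too. This is excluded. Hence $\mu=\min_y\dim(T_yY\cap\mathcal L)$ satisfies
$$\mu>\dim Y+\dim\mathcal L-n. \tag{4}$$
If $\mu=0$, take $B$ to be the identity.

Otherwise, lift to $\mathbb R^n$ a small connected open set $Y_0\subset Y$ on which the minimum is attained. By the constant rank theorem, $\Phi_y=Y_0\cap(y+\mathcal L)$ is, near $y$, an analytic manifold of dimension $\mu$. Let $J$ be the smallest rational subspace that contains $T_yY\cap\mathcal L$ for all $y\in Y_0$. Let $B$ be an integer matrix of full row rank with kernel $J$. Near $y$ we have $\Phi_y\subset y+(J\cap\mathcal L)$.

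For each proper rational subspace $J'\subset J$, the condition $T_yY\cap\mathcal L\subset J'$ defines a proper analytic subset of $Y_0$. Choose $y$ outside these countably many null sets, and such that $B|_Y$ has its generic rank $\dim B(Y)$ at $y$.

Choose $\dim J$ of the standard coordinates that form a coordinate system on $J$, and restrict them to $\Phi_y$. By the choice of $y$, no nontrivial rational combination of them is constant. Their Jacobian has rank $\mu$, and their transcendence degree is at most $\dim(J\cap\mathcal L)$.

Near $y$, the manifold $\Phi_y$ lies in a fiber of $B|_Y$, which is semialgebraic of local dimension $\dim Y-\dim B(Y)$. This bounds the transcendence degree of the exponentials of the chosen coordinates. Lemma 1 now gives
$$\dim J+\mu\le\dim(J\cap\mathcal L)+\dim Y-\dim B(Y).$$
Combining this with (4) yields
$$\dim B(Y)+\dim\mathcal L-\dim(J\cap\mathcal L)<n-\dim J,$$
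which is (1). ∎

## Appendix B: Proof of Theorem 2

### Step 1: An analytic family of ambiguities

Bounding $P$ and the frequencies by successive integers writes the exceptional set as a countable union of definable sets. Suppose it is not null. By (T2), there are a ball $\Omega\subset\mathbb R^{dL}$, distinct analytic frequencies $u_i(P)$, and analytic amplitudes $A_i(P)$, not all zero, such that
$$\sum_i\zeta_{li}A_ie^{\mathrm jp_l\cdot u_i}=0\qquad(1\le l\le L,\ P\in\Omega).$$

Delete the terms whose amplitudes vanish identically. This can only lower $k+d\kappa$, and it leaves $k\ge2$. After shrinking $\Omega$ and dividing by $A_1e^{\mathrm jp_l\cdot u_1}$, we may assume $A_1=1$ and $u_1=0$. From now on, all these quantities are regarded as functions on $\Omega$. We will reach a contradiction by proving
$$L\le k-1+d\kappa. \tag{5}$$

Let $v_1,\dots,v_r$ be a $\mathbb Z$-basis of the group generated by the functions $u_i$, so that $1\le r\le k-1$. Write $v(n)=\sum_sn_sv_s$ and $u_i=v(\alpha_i)$. The points $\alpha_i\in\mathbb Z^r$ are distinct and affinely span $\mathbb R^r$. The vector $z_l=(e^{\mathrm jp_l\cdot v_s})_{s\le r}$ is a common zero of the Laurent polynomials
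$$F_l(X)=\sum_i\zeta_{li}A_iX^{\alpha_i},\qquad F_l^*(X)=\sum_i\overline{\zeta_{li}A_i}\,X^{-\alpha_i}.$$

### Step 2: Counting conditions

Let $V_1,\dots,V_r$ be vectors of $d$ indeterminates each, and put $V(n)=\sum_sn_sV_s$. A *relation of level at most $l$* is an affine form
$$\sum_{m\le l}p_m\cdot V(n_m)-c,\qquad n_m\in\mathbb Q^r,\ c\in\mathbb R,$$
that vanishes at $V=v$. Let $U_l\subset\mathbb Q^r$ be the space of the vectors $n_l$ that occur in such relations, and put $e_l=\dim U_l$. Modulo constants, the phases $p_l\cdot v_s$ span a rational space of dimension $\sum_l(r-e_l)$.

Let $\mathbb K=\mathbb R(P)$ be the field of rational functions in the sensor coordinates. Let $\mathcal R_l$ be the $\mathbb K$-span of the relations of level at most $l$, and put
$$\rho_l=\dim\mathcal R_l,\qquad a_l=\rho_l-\rho_{l-1},\qquad\rho_0=0.$$
Every element of $\mathcal R_l$ vanishes at $v$, so it is determined by its linear part. Consequently, the components of $v$ have transcendence degree at most $dr-\rho_L$ over $\mathbb C(P)$.

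We use two coefficient fields, $E_1=\mathbb C(A_i)$ and $E_2=\mathbb C(A_i,\overline{A_i})$. Their transcendence degrees are at most $k-1$ and $2k-2$. For either field $E$, define
$$b_l(E)=r-e_l-\operatorname{td}\big(E(z_1,\dots,z_l)/E(z_1,\dots,z_{l-1})\big).$$
If $n\in U_l\cap\mathbb Z^r$, then $z_l^n$ is algebraic over $\mathbb C(z_1,\dots,z_{l-1})$. Hence $b_l(E)\ge0$.

Choose a basis of the phases modulo constants. Extend it, using coordinates of $P$, to a basis of the span of the phases and these coordinates, again modulo constants. The extended basis has Jacobian rank $dL$. Apply Lemma 1 and discard the exponentials of the added coordinates. This gives
$$\operatorname{td}\mathbb C(P,v,z)\ge\sum_l(r-e_l)+dL.$$
On the other hand, the left side is at most
$$dL+(dr-\rho_L)+\operatorname{td}E+\sum_l\big(r-e_l-b_l(E)\big).$$
We obtain two inequalities:
$$\sum_l\big(a_l+b_l(E_1)\big)\le dr+k-1, \tag{6}$$
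$$\sum_l\big(a_l+b_l(E_2)\big)\le dr+2k-2. \tag{7}$$

### Step 3: The contribution of one sensor

Call sensor $l$ *resonant* if no $\alpha_i$ is alone in its class modulo $U_l$. In that case there are at most $\kappa$ classes, and they affinely span $\mathbb Q^r/U_l$. Thus a resonant sensor satisfies
$$e_l\ge\max(1,\ r-\kappa+1). \tag{8}$$

**Fact 1.** *If sensor $l$ is not resonant, then $b_l(E)\ge1$ for both fields.*

*Proof.* Make an invertible monomial change of variables adapted to $U_l\cap\mathbb Z^r$. Then $e_l$ of the coordinates of $z_l$ are algebraic over $E(z_1,\dots,z_{l-1})$. Substitute these coordinates into $F_l$. A term that is alone in its class cannot cancel, so the result is a nonzero polynomial. The other $r-e_l$ coordinates satisfy it. ∎

**Fact 2.** *If $r>\kappa$ and $e_l=0$, then $b_l(E_2)\ge2$.*

*Proof.* It suffices to show that $F_l$ and $F_l^*$ are coprime in $E_2[X^{\pm1}]$, since their common zero $z_l$ then has transcendence degree at most $r-2$ over $E_2$.

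The involution $*$ exchanges the two polynomials. It therefore fixes their greatest common divisor up to a unit, so the Newton polytope $\Delta_0$ of this divisor is centrally symmetric. Suppose that $s=\dim\Delta_0\ge1$. Then $\Delta_0$ has at least $2s$ vertices.

By Ostrowski's theorem, Newton polytopes add under multiplication (see [19]). Hence $\Delta_0$ is a Minkowski summand of the $r$-dimensional polytope $\Delta=\operatorname{conv}\{\alpha_i\}$. The projection of $\Delta$ along the directions of $\Delta_0$ has at least $r-s+1$ vertices. Their preimages are disjoint faces of $\Delta$. Each such face has $\Delta_0$ as a summand, and so has at least $2s$ vertices. Therefore
$$k\ge2s(r-s+1)\ge2r,$$
contradicting $r>\kappa$. ∎

**Fact 3.** *Suppose $e_l\ge1$. Then $a_l\ge1$. If $a_l=1$, there is a subspace $\Pi\subset\mathbb K^r$ of dimension $e_l-1$ such that, for each $\pi\in\Pi$, all $d$ components of $V(\pi)$ lie in $\mathcal R_l$.*

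*Proof.* Put $\mathbb K'=\mathbb R(p_1,\dots,p_{l-1})$. Let $Q$ be the space of affine forms over $\mathbb K'$, modulo the span of the relations of level at most $l-1$. Evaluation at $v$ is well defined on $Q$, and $\mathcal R_l/\mathcal R_{l-1}$ embeds in $Q\otimes_{\mathbb K'}\mathbb K$.

For each nonzero $n\in U_l$, choose a relation $\phi_n=p_l\cdot V(n)+\psi_n$, where $\psi_n$ has coefficients in $\mathbb K'$. Regard $\phi_n$ as a polynomial in $p_l$ with coefficients in $Q$. Since $v(n)\ne0$, it has degree exactly one. In particular it is nonzero, so $a_l\ge1$.

The coordinates of $\phi_n$ in a basis of $Q$ have no nonconstant common factor. Otherwise $\phi_n=\ell(p_l)q$ for a scalar polynomial $\ell$ and some $q\in Q$. Evaluating at $v$ would give $q(v)=0$. The components of $V(n)$ would be multiples of $q$, so $v(n)=0$, which is false.

Now let $a_l=1$, and extend $n$ to a basis of $U_l$. Each other basis vector $n'$ satisfies $\phi_{n'}=\beta\phi_n$ for some $\beta\in\mathbb K'(p_l)$. The absence of a common factor makes $\beta$ a polynomial in $p_l$, and comparing degrees gives $\beta\in\mathbb K'$. Comparing the coefficients of $p_l$ shows that all components of $V(n'-\beta n)$ vanish in $Q$. These $e_l-1$ independent vectors $n'-\beta n$ span $\Pi$. ∎

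### Step 4: Three cases

*Case 1: $r\le\kappa$.* By (8) and Facts 1 and 3, every sensor has $a_l+b_l(E_1)\ge1$. Then (6) gives (5).

*Case 2: $r>\kappa$, and every resonant sensor has $a_l\ge2$.* A nonresonant sensor with $e_l\ge1$ has $a_l\ge1$ and $b_l(E_2)\ge1$. A sensor with $e_l=0$ has $b_l(E_2)\ge2$. Thus every term in (7) is at least two, and
$$2L\le(d+2)(k-1).$$
Since $(k-1)/2\le\kappa$, this gives (5).

*Case 3: $r>\kappa$, and some resonant sensor has $a_l=1$.* Let $\sigma_l$ be the number of resonant sensors among the first $l$. Fix the first resonant index $l$ for which $a_l=1$ or $\sigma_l=d$. Then $\sigma_l\le d$. We claim that
$$\rho_l\ge d(r-\kappa)+\sigma_l. \tag{9}$$

Take $\Pi$ from Fact 3 if $a_l=1$, and take $\Pi=0$ otherwise. Identify linear parts of forms with elements of $\mathbb K^d\otimes\mathbb K^r$. The linear parts of $\mathcal R_l$ contain $\mathbb K^d\otimes\Pi$. For each resonant $m\le l$ and each $n$ in a basis of $U_m$, they also contain a vector
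$$p_m\otimes n+\sum_{m'<m}p_{m'}\otimes n_{m'},\qquad n_{m'}\in\mathbb Q^r. \tag{10}$$

All these vectors have rational functions as entries, so we may specialize $p_m=\tau^mw_m$ with $w_m\in\mathbb R^d$. Choose the $w_m$ generically. Then any $d$ of them are independent, and a fixed basis of $\Pi$ remains defined and independent at $\tau=1$, hence for all large $\tau$.

Let $\tau\to\infty$ along a sequence on which the specialization of $\Pi$ converges, in the Grassmannian, to a space $\Pi_0$. After division by $\tau^m$, the vector (10) tends to $w_m\otimes n$. Neither specialization nor passage to a limit increases rank. Therefore
$$\rho_l\ge\dim\Big(\mathbb R^d\otimes\Pi_0+\sum_{\substack{m\le l\\ m\text{ resonant}}}w_m\otimes U_m\Big).$$
Complete the $\sigma_l$ vectors $w_m$ in this sum to a basis of $\mathbb R^d$. By (8), the right side is at least
$$\sigma_l(r-\kappa+1)+(d-\sigma_l)\dim\Pi.$$
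Either $\sigma_l=d$, or $\dim\Pi=e_l-1\ge r-\kappa$. In both cases (9) follows.

Each later resonant sensor raises $\rho$ by at least one, so $\rho_L\ge d(r-\kappa)+\sigma_L$. Fact 1 gives $\sum_mb_m(E_1)\ge L-\sigma_L$. Substituting both bounds into (6) yields
$$d(r-\kappa)+L\le dr+k-1,$$
which is (5). ∎

## Appendix C: Proof of Theorem 3

We first prove a quantitative form of regularity. All distances between frequencies are measured in the maximum norm.

**Lemma 4.** *Let $L=k+d\kappa$. There is $\gamma_0=\gamma_0(d,k)>0$ such that, for almost every $P$ and all sufficiently large $D$,*
$$\max_l|x(p_l)|\ge D^{-\gamma_0}\max_i|A_i|$$
*for every signal with at most $k$ frequencies that are bounded by $D$ and $1/D$-separated.*

*Proof.* We may assume that there are exactly $k$ frequencies, by adding tones of amplitude zero. Translating $P$ changes only the phases of the amplitudes, and scaling $P$ changes $D$ by a constant factor. At the cost of increasing $\gamma_0$, it therefore suffices to treat $P\in[0,1]^{dL}$ and integer $D$.

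Let $h\in(0,1]$ and $\epsilon\in[0,1]$, and let
$$\omega=(q,w,\theta)\in[0,1]^{dL}\times[-1/h,1/h]^{dk}\times[0,2\pi]^{Lk}.$$
Define $\mathcal B(h,\epsilon,\omega)$ to be the set of $s\in[0,1]^{dL}$ with the following property. There exist $v\in[0,1]^{dk}$ and amplitudes with $\max_i|A_i|=1$ such that the points $u_i=w_i+v_i$ are $h$-separated and
$$\Big|\sum_iA_i\exp\big(\mathrm j(\theta_{li}+q_l\cdot v_i+s_l\cdot hu_i)\big)\Big|\le\epsilon\qquad(1\le l\le L). \tag{11}$$

The phases in (11) are bounded uniformly in all the parameters, so these sets form a definable family. Each phase also equals
$$(\theta_{li}-q_l\cdot w_i)+(q_l+hs_l)\cdot u_i.$$
The first term is fixed by $\omega$. Theorem 2 therefore shows that every $\mathcal B(h,0,\omega)$ is null.

Let $\epsilon(h)$ be the supremum of the values $\epsilon$ for which no $\mathcal B(h,\epsilon,\omega)$ contains a ball of radius $h^{dk+2}$. We claim that $\epsilon(h)>0$. Otherwise, take a sequence $\epsilon\to0$ along which $\omega$ and the centers of such balls converge. For fixed $h$, the variables $(A,v)$ range over a compact set and all the constraints are closed. The limiting ball would then lie in some $\mathcal B(h,0,\omega)$, which is impossible.

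The function $\epsilon(h)$ is definable, so (T3) gives $\epsilon(h)>h^{\gamma_0}$ for all small $h$. Every point of $\mathcal B(h,h^{\gamma_0},\omega)$ is then within $h^{dk+2}$ of the boundary of that set. By (T3) again, the set has volume at most $Ch^{dk+2}$.

Now put $h=1/D$ and tile $[0,1]^{dL}$ by cubes $q+h[0,1]^{dL}$. Suppose an array $q+hs$ violates the lemma at $D$. Then $s\in\mathcal B(h,h^{\gamma_0},\omega)$, where $w$ is the integer part of the frequency tuple and $\theta_{li}\equiv q_l\cdot w_i\pmod{2\pi}$. There are at most $(2D+1)^{dk}$ choices of $w$. The violating arrays therefore have total measure at most
$$C(2D+1)^{dk}D^{-dk-2}=O(D^{-2}).$$
The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 4, with $k=2N$, to the first $(d+2)N$ sensors. Put
$$D_m=D^{(\gamma_0+3)^{m+1}},\qquad\gamma=(\gamma_0+3)^{N^2+2}.$$
There are $N^2$ distances between a frequency of $x$ and a frequency of $x'$. Hence, for some $m\in\{0,\dots,N^2\}$, none of them lies in $[1/D_{m+1},1/D_m)$.

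The pairs at distance less than $1/D_{m+1}$ form a matching, because each signal is $1/D$-separated. Move each matched frequency of $x'$ onto its partner. This changes each sample by at most $C_PND/D_{m+1}$, where $C_P$ depends only on $P$.

The difference between $x$ and the modified $x'$ has $1/D_m$-separated frequencies. By Lemma 4, each of its amplitudes has modulus at most
$$D_m^{\gamma_0}\Big(D^{-\gamma}+\frac{C_PND}{D_{m+1}}\Big)\le\frac{1+C_PND}{D_m^3}<\frac1D$$
for large $D$. An unmatched tone would contribute an amplitude of modulus at least $1/D$. Hence all tones are matched, and the frequencies and amplitudes of each matched pair differ by less than $1/D$. ∎
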